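# Tower lower bounds and undecidability for exact decisions in seasonal Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghate and Smith gave a Simplex algorithm for nonstationary discounted Markov decision processes (MDPs) whose first-period decisions become exactly optimal after finitely many pivots. We ask whether this guarantee can be made efficient when all future data are known in closed form. Fix a rational discount factor and a frequency $\theta$ such that $\theta/\pi$ is irrational and not a Liouville number, for example $\theta=1$. Let transition probabilities be time-invariant and let costs in period $n$ be affine in $\cos n\theta$. We construct deterministic two-action MDPs on which every monotone Simplex method, started from the policy that always takes the first action, needs a tower of exponentials of pivots to correct one first-period decision. With $S$ states the tower has height $S-O(1)$. With random transitions, no algorithm finds an optimal first decision in elementary time, even if that decision is unique and only one cost entry changes over time. If $\cos n\theta$ is replaced by $\cos n\theta+1/n$, no algorithm finds an optimal first decision on all instances, even with two actions and a fixed number of states. These bounds concern exact optimality and do not apply to approximation.

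## 1 Introduction

A nonstationary infinite-horizon MDP has $S$ states, $A$ actions and a discount factor $0<\alpha<1$. Taking action $a$ in state $s$ in period $n=1,2,\ldots$ costs $c_n(s,a)$ and leads to state $s'$ with probability $p_n(s'|s,a)$. Costs are nonnegative and uniformly bounded, and the aim is to minimize expected total discounted cost.

Ghate and Smith [6] treated this model as a countably infinite linear program and designed a Simplex algorithm for it. Their last theorem gives an iteration $K_1$ from which all first-period decisions are exactly optimal, with no estimate of $K_1$. They point out that one cannot recognize when it has been reached. The reason, studied by Cheevaprawatdomrong et al. [4], is that data beyond any finite forecast may overturn the first decision.

That obstacle is a lack of information. Suppose instead that the whole future is given by a formula, such as a seasonal term and a trend. One might then hope for a stopping rule and a reasonable bound on $K_1$. We show that very simple formulas already defeat both hopes.

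**Known results on exact decisions:** For stationary MDPs with a fixed discount factor, Ye [17] proved that the Simplex method with Dantzig's rule is strongly polynomial. Periodic data reduce to this case by adding the phase to the state. Feinberg and Shwartz [5] gave a finite algorithm for weighted discounted criteria, which correspond to stationary transitions and costs that are linear combinations of sequences $\lambda^n$ with $0<\lambda\le 1$. For general data, a unique optimal first decision is determined by a sufficiently long finite forecast [3, 4]. Lee et al. [9] extended the Simplex approach to countable state spaces.

The lower bound closest to ours is due to Balaji et al. [2]. They proved that finding an optimal first decision in a stationary MDP with a finite horizon written in binary is EXPTIME-complete. Undecidability is known under partial observation [10]. Piribauer and Baier [13] reduced the Positivity problem for linear recurrences to problems on MDPs with counters or accumulated weights, and Varonka and Watanabe [16] studied reachability for Bellman operators. We know of no earlier non-elementary lower bound or undecidability result for finite, fully observed, discounted MDPs with seasonal costs.

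**Challenges in proving lower bounds:** Piecewise linear recursions can simulate general computation [8, 15], and so can Bellman's equations [2]. We borrow from [2] the use of counter machines and of a common offset to represent subtraction. In [2], however, the horizon supplies both the starting point of the computation and its length. An infinite-horizon problem has no last period from which to start, and discounting erases every terminal condition. The costs themselves must launch the computation. A sinusoid comes close to each of its values at bounded intervals, so it tends to interrupt whatever it has launched.

**Contributions of this paper:** We show that optimal decisions can extract extremely rare events from a single sinusoid. Each additional state can increase the spacing of these events exponentially. We also give a restart mechanism that turns rare events into correct computations. For any fixed rational $\alpha$ and any $\theta$ with $\theta/\pi$ irrational and not Liouville, we obtain three results.

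1. With costs affine in $\cos n\theta$, every monotone Simplex method started from the first-action policy can need a tower of height $S-O(1)$ of pivots. The necessary forecast can be equally long (Theorem 3.1).
2. With costs of the same form, finding an optimal first decision is not possible in elementary time, even if the decision is unique (Theorem 5.1).
3. With costs affine in $\cos n\theta+1/n$, no algorithm always finds an optimal first decision, even for a fixed number of states (Theorem 5.2 and Corollary 5.3). Here irrationality of $\theta/\pi$ suffices. For $\cos\theta=3/5$ we deduce that $K_1$ has no computable bound (Corollary 5.4).

In the last two results there are two actions, one time-dependent cost entry, and nearly uniform transition probabilities.

## 2 Pivots and index-driven MDPs

Throughout, $\alpha\in(0,1)$ is a fixed rational number. We write $r^+=\max\{r,0\}$, coordinatewise for vectors, and define
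$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}.$$
A running time is *elementary* if it is bounded by a fixed number of iterated exponentials of the input length.

Let $v_n(s)$ be the optimal cost from state $s$ in period $n$, discounted to period $n$. These values are bounded and satisfy Bellman's equations [14]:
$$v_n(s)=\min_a Q_n(s,a),\qquad Q_n(s,a)=c_n(s,a)+\alpha\sum_{s'}p_n(s'|s,a)v_{n+1}(s'). \tag{1}$$
An action is *optimal* at $(n,s)$ if it attains this minimum. The cost-to-go of a policy $\pi$ is denoted $v^\pi_n(s)$.

With the convention $x_0=0$, the linear program of [6] is
$$(D)\qquad \min_{x\ge0}\ \sum_{n,s,a}\alpha^{n-1}c_n(s,a)x_n(s,a)$$
$$\text{subject to}\quad \sum_a x_n(s,a)-\sum_{s',a}p_{n-1}(s|s',a)x_{n-1}(s',a)=1\quad\text{for all } n,s.$$
We use the following facts from that paper.

- Extreme points of $(D)$ correspond to deterministic Markovian policies. An optimal extreme point prescribes an optimal action at every $(n,s)$ [6, Theorems 4.3 and 4.6].
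- A pivot changes the action at one pair $(n,s)$. If it introduces action $a$ into policy $\pi$, the objective changes by a positive multiple of
$$c_n(s,a)+\alpha\sum_{s'}p_n(s'|s,a)v^\pi_{n+1}(s')-v^\pi_n(s) \tag{2}$$
[6, Proposition 5.1].
- At a nonoptimal extreme point, the Ghate–Smith algorithm finds a strictly improving pivot with finitely many arithmetic operations and comparisons [6, Lemmas 5.5 and 5.6]. From some iteration on, all its first-period actions are optimal [6, Theorem 5.10]. We let $K_1$ be the least such iteration.

A pivot is *monotone* if it does not increase the objective. The *first-action policy* takes action 1 everywhere. It is the initialization suggested in [6].

**Definition 2.1.** Let $\xi=(\xi_n)_{n\ge1}$ be a bounded real sequence, called the *index*. An MDP is *$\xi$-driven* if its transition probabilities are rational and independent of $n$, and
$$c_n(s,a)=c^0(s,a)+c^1(s,a)\,\xi_n$$
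with rational $c^0,c^1$. It is *simple* if, in addition, $A=2$, exactly one entry of $c^1$ is nonzero, all costs lie in $[0,1]$, and all transition probabilities lie in $[\frac1{2S},\frac3{2S}]$.

**Definition 2.2.** The *first-decision problem for $\xi$* takes as input a simple $\xi$-driven MDP, given by $p,c^0,c^1$ in binary, and a state $s$. It asks for an action that is optimal at $(1,s)$. The index and the discount factor are not part of the input.

For a frequency $\theta$, put $t_n=1-\cos n\theta$ for $n\ge0$. Since $\sqrt{2t_n}=|e^{in\theta}-1|$, the triangle inequality gives
$$t_{m-n}\le4\max\{t_m,t_n\}\qquad(0\le n<m). \tag{3}$$

**Definition 2.3.** The frequency $\theta$ is *Diophantine* if there are $\kappa>0$ and $\nu\ge1$ such that $t_n\ge\kappa n^{-\nu}$ for all $n\ge1$.

Equivalently, $\theta/\pi$ is irrational and not a Liouville number. This holds for almost every $\theta$ and for $\theta=\pi\sqrt2$. It also holds for $\theta=1$, by Mahler's bound $|\pi-p/q|>q^{-42}$ for integers $p$ and $q\ge2$ [11].

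## 3 A lower bound for all Simplex algorithms

**Theorem 3.1.** *Let $\theta$ be Diophantine. There is a constant $C=C(\alpha,\theta)$ with the following property. For every $S\ge C$ there is a $(\cos n\theta)$-driven MDP with $S$ states, two actions, deterministic transitions and costs in $[0,3]$, and a state $r$, such that:*

*(a) Action 2 is the only optimal action at $(1,r)$.*

*(b) Every sequence of monotone pivots from the first-action policy to a policy taking action 2 at $(1,r)$ has length at least $\operatorname{tow}(S-C)$. In particular, $K_1\ge\operatorname{tow}(S-C)$ for this initialization.*

*(c) Some nonstationary MDP with costs in $[0,3]$ has the same data in the first $\operatorname{tow}(S-C)$ periods and has action 1 as its only optimal action at $(1,r)$.*

Part (b) applies even to pivot rules that know an optimal policy.

The example is a project with $k=S-2$ stages. State $j\in\{0,\ldots,k\}$ records how many stages remain. An unfinished project incurs a holding cost, and performing a stage in period $n$ costs an additional $t_n$. In state $r$ one chooses between paying a fixed fee and taking on the project.

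| State | Action 1 | Action 2 |
|---|---|---|
| $r$ | cost $1$, move to $0$ | cost $1-\alpha$, move to $k$ |
| $j=1,\ldots,k$ | *work:* cost $1-\alpha+t_n$, move to $j-1$ | *wait:* cost $1-\alpha$, stay |
| $0$ | cost $0$, stay | cost $1$, stay |

Waiting forever costs exactly 1. A stage is therefore worth performing only if its price is below the discounted saving that follows. When that saving is small, this stage and the next must both fall in deep troughs of the price. Such troughs are far apart, and discounting over the gap makes the saving exponentially smaller. The next lemma quantifies this effect in a form that we also use in Section 5.

**Lemma 3.2.** *Let $\theta$ be Diophantine and $0<\beta<1$. There is a positive integer $j_0=j_0(\theta,\beta)$ such that the following holds. Let $d^0,\ldots,d^{k-1}$ be nonnegative sequences indexed by $n\ge1$, where $d^0$ is a constant in $(0,1]$. For $1\le j\le k$ put*
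$$I^j_n=(d^{j-1}_n-t_n)^+,\qquad E_j=\{n\ge1:\ t_n\le d^{j-1}_n\}.$$
*Suppose that for some $\beta_0\in(0,1)$, all $1\le j<k$ and all $n\ge1$,*
$$\sup_{m\ge n+2}\beta_0^{\,m-n}I^j_m\ \le\ d^j_n\ \le\ \sup_{m\ge n+1}\beta^{\,m-n}I^j_m. \tag{4}$$
*Then:*

*(i) For each $1\le j\le k$, $I^j_n>0$ for infinitely many $n$.*

*(ii) If $k\ge j_0$, distinct elements of $E_k\cup\{0\}$ differ by at least $\operatorname{tow}(k-j_0)$.*

*Proof.* Since $\theta/\pi$ is irrational, for each $\delta>0$ there is an $R$ such that every $R$ consecutive positive integers include an $m$ with $t_m<\delta/2$. If $\inf_n d^{j-1}_n=\delta>0$, then $I^j_m\ge\delta/2$ at all these $m$. For $j<k$, the left side of (4) then gives $\inf_n d^j_n\ge\beta_0^{R+1}\delta/2>0$. Induction proves (i).

For (ii), define
$$B_j=\sup_{n\in E_j}d^{j-1}_n,\qquad g_j=\Big(\frac{\kappa}{4B_j}\Big)^{1/\nu}.$$
We have $B_j>0$ by (i), and $B_1\le1$. On $E_j$ both $t_n$ and $I^j_n$ are at most $B_j$, while $I^j$ vanishes outside $E_j$. By (3) and Definition 2.3,
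$$0\le n<m\ \text{ and }\ t_n,t_m\le B_j\quad\Longrightarrow\quad m-n\ge g_j. \tag{5}$$

Let $j<k$ and $n\in E_{j+1}$. The right side of (4) gives $t_n\le d^j_n\le B_j$. By (5), every $m\in E_j$ with $m>n$ satisfies $m-n\ge g_j$. A second use of (4) now gives $d^j_n\le\beta^{g_j}B_j$. Hence
$$B_{j+1}\le\beta^{g_j}B_j,\qquad\text{that is,}\qquad g_{j+1}\ge g_j\,\beta^{-g_j/\nu}.$$

Increasing $\beta$ preserves (4), so assume $\beta\ge1/2$. Put $\lambda=\nu^{-1}\log_2(1/\beta)\in(0,1]$ and $h_j=\lambda g_j$. Then
$$h_{j+1}\ge h_j2^{h_j},\qquad h_1\ge h:=\lambda(\kappa/4)^{1/\nu}>0.$$
In particular $h_j\ge h2^{(j-1)h}$. Choose $j_0$ with $h2^{(j_0-1)h}\ge1$. This choice depends only on $\theta$ and $\beta$. From $j_0$ on we have $h_j\ge1$ and $h_{j+1}\ge2^{h_j}$, so $g_k\ge h_k\ge\operatorname{tow}(k-j_0)$. Since $t_0=0$, (5) proves (ii). □

*Proof of Theorem 3.1.* For $0\le j\le k$ put $d^j_n=\alpha(1-v_{n+1}(j))$. Then $d^0_n=\alpha$. Define $I^j$ and $E_j$ as in Lemma 3.2.

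Starting in state $j\ge1$ in period $n$, suppose one waits until period $m\ge n$, works, and then acts optimally. The cost is
$$(1-\alpha^{m-n})+\alpha^{m-n}\big(1-\alpha+t_m+\alpha v_{m+1}(j-1)\big)=1-\alpha^{m-n}(d^{j-1}_m-t_m). \tag{6}$$
Never working costs 1. Thus $1-v_n(j)=\sup_{m\ge n}\alpha^{m-n}I^j_m$, and so
$$d^j_n=\sup_{m\ge n+1}\alpha^{m-n}I^j_m\qquad(1\le j\le k).$$
Lemma 3.2 applies with $\beta_0=\beta=\alpha$. Set $C=j_0+3$ and $T=\operatorname{tow}(k-j_0)$. For $S\ge C$ we have $T-1\ge\operatorname{tow}(S-C)$.

(a) Lemma 3.2(i) gives $d^k_1>0$. Therefore $Q_1(r,2)=1-d^k_1<1=Q_1(r,1)$.

(b) By Lemma 3.2(ii), $t_m>d^{k-1}_m$ whenever $1\le m<T$. Consider a trajectory that takes action 2 at $(1,r)$ and first works in a period $m$ with $2\le m<T$. By (6), its cost is at least
$$1+\alpha^{m-1}(t_m-d^{k-1}_m)>1. \tag{7}$$

Introducing action 2 in state 0 is never monotone. Hence action 1 at $(1,r)$ has total cost exactly 1 throughout the pivot sequence. Let $\pi$ be the policy just before the first pivot at $(1,r)$. By (2), monotonicity requires $1-\alpha+\alpha v^\pi_2(k)\le1$. In view of (7), $\pi$ must wait in state $k$ in all periods $2,\ldots,T-1$. The initial policy works in all these periods, so $T-2$ pivots have already occurred. The total is at least $T-1$.

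(c) In all periods $n\ge T$, raise the cost of both actions in states $1,\ldots,k$ to 3. Action 1 at $(1,r)$ still has value 1. After action 2, a trajectory that works before period $T$ still obeys (7). Any other trajectory costs at least $1-\alpha^{T-1}+3\alpha^{T-1}$. These finitely many lower bounds all exceed 1, so action 1 is uniquely optimal. □

**Remark 3.3.** The example does not depend on ties. Take $\theta=1$. In a state $j\ge1$ the optimal cost is below 1, so every optimal trajectory finishes the project. From period $n$, its cost is a rational number minus $\sum_m\alpha^{m-n}\cos m$, summed over its working periods. The numbers $1,\cos1,\cos2,\ldots$ are linearly independent over $\mathbb Q$, because $e^i$ is transcendental. Different schedules therefore have different costs. States $0$ and $r$ have no ties either, so the optimal action is unique at every $(n,s)$.

## 4 Simulation of counter machines

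Theorem 3.1 does not exclude a fast method that reasons about the cost formula without pivoting. To rule out such methods, we make the first decision depend on the outcome of a computation. In this section $\xi$ is any fixed index and $M\ge1$ is an integer bound on $|\xi_n|$.

A *network* consists of a finite set of nodes, a square integer matrix $W$ indexed by the nodes, and integer vectors $b,w$, where $w$ has exactly one nonzero entry. For a parameter $\eta>0$ its equations are
$$z_n=\eta\,(Wz_{n+1}+b+\xi_nw)^+,\qquad n\ge1. \tag{8}$$

**Lemma 4.1.** *From a network with nodes $1,\ldots,S-1$ one can construct, in polynomial time, a rational $\eta\in(0,1/4]$ and a simple $\xi$-driven MDP on states $0,\ldots,S-1$ with the following property. The differences $z_n(i)=v_n(0)-v_n(i)$ form a bounded solution of (8), and for every node $i$,*
$$Q_n(i,1)-Q_n(i,2)=\eta\,(Wz_{n+1}+b+\xi_nw)_i. \tag{9}$$

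*Proof.* In Appendix A. □

A *counter machine* has finitely many labels and finitely many nonnegative integer counters. There are three kinds of label.

- An *increment* label adds one to a specified counter and passes control to a target label.
- A *test* label examines a specified counter. If the counter is positive, it subtracts one and passes control to a first target. Otherwise it passes control to a second target.
- At the two *halting* labels, yes and no, the configuration stays fixed.

The *code* of a configuration is the indicator vector of its label followed by its counter values. Let $u^0$ be the code of the initial configuration.

We extend one machine step to all nonnegative real vectors $u$. For a test label $q$ that examines counter $i$, put $\tau_q=\min\{u(q),u(i)\}$. The label coordinates of $\Phi(u)$ are obtained by moving mass. An increment label $q$ sends $u(q)$ to its target. A test label $q$ sends $\tau_q$ to its first target and $u(q)-\tau_q$ to its second. A halting label keeps its mass. For a counter $i$, set
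$$\Phi(u)(i)=\Big(u(i)+\sum_{q\text{ increments }i}u(q)-\sum_{q\text{ tests }i}\tau_q\Big)^+.$$
The map $\Phi$ is positively homogeneous and sends each code to the code of the next configuration. It preserves the total label mass and adds at most that mass to the counters, so
$$\|\Phi(u)\|_1\le2\|u\|_1. \tag{10}$$

We want a *pulse* of size $P>0$ to restart the machine. Bellman's equations are continuous, so a pulse of intermediate size may corrupt the configuration without resetting it. We therefore carry a *validity level* $\ell\ge0$, which a pulse must exhaust before it can alter $u$. With $\mathbf 1$ the all-ones vector, define for $u,\ell,P\ge0$
$$J=(P-\ell-\|u\|_1)^+,\qquad u'=\big(u-(P-\ell)^+\mathbf 1\big)^++Ju^0,\qquad \ell'=(\ell-P)^++J.$$
There are three cases.

- **Continue:** $P\le\ell$. Then $u'=u$ and $\ell'=\ell-P$.
- **Invalidate:** $\ell<P\le\ell+\|u\|_1$. Then $0\le u'\le u$ and $\ell'=0$.
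- **Restart:** $P>\ell+\|u\|_1$. Then $u'=Ju^0$ and $\ell'=J>0$.

The complete update also reports valid visits to the halting labels:
$$G(u,\ell,P)=\big(\Phi(u'),\ \ell',\ \min\{\ell,u(\mathrm{yes})\},\ \min\{\ell,u(\mathrm{no})\}\big).$$

**Lemma 4.2.** *On nonnegative inputs, $G$ is a composition of five maps of the form $y\mapsto(Ly)^+$ with integer matrices $L$. The matrices are computable in polynomial time, and their dimensions do not depend on the initial counter values.*

*Proof.* In Appendix B. □

Each of these five layers will take one period, and the computation will run backward in time.

**Lemma 4.3.** *Let $0<\rho<1/2$, and suppose that bounded nonnegative sequences satisfy*
$$(u_n,\ell_n,f^{\rm yes}_n,f^{\rm no}_n)=\rho\,G(u_{n+5},\ell_{n+5},P_{n+5}),\qquad n\ge1. \tag{11}$$
*Let $q$ be either halting label.*

*(i) If the machine never reaches $q$, then $f^q_n=0$ for all $n$.*

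*(ii) Suppose it reaches $q$ within $T\ge1$ steps. If $\{n:P_n>0\}$ is infinite and all but finitely many gaps between its consecutive elements exceed $5T$, then $f^q_n>0$ for infinitely many $n$.*

*Proof.* Classify period $m$ as continuing, invalidating or restarting according to $(u_m,\ell_m,P_m)$.

(i) Suppose $\ell_n>0$. Then period $n+5$ is not invalidating. If it is continuing, then $\ell_{n+5}\ge\ell_n/\rho>0$, and we repeat the argument from $n+5$. Since $\ell$ is bounded, we reach a restarting period $n+5i$ after finitely many steps, with all intermediate periods $n+5,\ldots,n+5(i-1)$ continuing. By homogeneity,
$$u_n=\rho^iJ\,\Phi^i(u^0)\quad\text{for some }J>0.$$
If the machine never reaches $q$, this gives $u_n(q)=0$. Thus $\min\{\ell_n,u_n(q)\}=0$ for every $n$, which proves (i).

(ii) Choose a residue class modulo 5 that contains infinitely many pulses. We claim that it contains infinitely many restarts. Suppose not, and put $\mu_n=\ell_n+\|u_n\|_1$. By (10), $\mu_n\le2\rho\,\mu_{n+5}$ for all large $n$ in the class. Since $2\rho<1$ and $\mu$ is bounded, $\mu_n=0$ for all these $n$. Every sufficiently late pulse in the class is then a restart, a contradiction.

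Let $m$ be a sufficiently late restart, with associated value $J>0$. There is a pulse at $m$, so there is none in periods $m-5T,\ldots,m-1$. Hence
$$u_{m-5T}=\rho^TJ\,\Phi^T(u^0),\qquad \ell_{m-5T}=\rho^TJ.$$
It follows that $f^q_{m-5T-5}=\rho^{T+1}J>0$. □

A *$T$-clock* is a network with a distinguished *pulse node* that has the following property. For every $\eta\in(0,1/4]$ and every bounded solution of (8), the pulse node is positive in infinitely many periods, and all but finitely many gaps between these periods exceed $5T$.

**Proposition 4.4.** *From a network with a distinguished pulse node, a counter machine and an initial configuration, one can construct in polynomial time a simple $\xi$-driven MDP and a state $s^*$ such that:*

*(i) If the network is a $T$-clock and the machine halts within $T$ steps, the optimal action at $(1,s^*)$ is unique. It is 2 if the machine reaches yes, and 1 if it reaches no.*

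*(ii) If the machine never halts, both actions are optimal at $(1,s^*)$.*

*The number of states depends only on the machine's program and the number of nodes in the given network.*

*Proof.* Enlarge the network by nodes with $b_i=w_i=0$, leaving the equations of the original nodes unchanged.

First add the five layers of Lemma 4.2. The first layer reads $(u,\ell)$ from the fifth layer and $P$ from the pulse node. Every other layer reads the preceding one. By homogeneity, in any solution of (8) the fifth layer satisfies (11) with $\rho=\eta^5$.

For each halting label $q$, add a node with equation $F^q_n=\eta(F^q_{n+1}+f^q_{n+1})$. The positive part can be omitted here because all node values are nonnegative. In a bounded solution,
$$F^q_n=\sum_{m>n}\eta^{m-n}f^q_m.$$

Finally add a node $s^*$ whose row of $W$ computes $F^{\rm yes}-F^{\rm no}$, and apply Lemma 4.1. By (9),
$$Q_1(s^*,1)-Q_1(s^*,2)=\eta\,(F^{\rm yes}_2-F^{\rm no}_2).$$
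Both claims now follow from Lemma 4.3. □

## 5 Lower bounds for all algorithms

It remains to supply clocks. For a pure sinusoid we use Lemma 3.2.

**Theorem 5.1.** *Let $\theta$ be Diophantine and $\xi_n=\cos n\theta$. Let $\mathcal L$ be a language decided by a Turing machine within $\operatorname{tow}(p(N))$ steps on words of length $N$, where $p$ is a polynomial with nonnegative integer coefficients. There is a polynomial-time map from words to instances of the first-decision problem for $\xi$ such that the unique optimal action is 2 for words in $\mathcal L$ and 1 for all other words.*

*Consequently, no algorithm solves the first-decision problem for $\xi$ in elementary time, even on the instances whose optimal action is unique.*

*Proof.* Consider the network with $2k+1$ nodes and equations
$$a_n=\eta(1-\xi_n)^+=\eta t_n,\qquad \delta^0_n=\eta,$$
$$P^j_n=\eta(\delta^{j-1}_{n+1}-a_{n+1})^+\quad(1\le j\le k),\qquad \delta^j_n=\eta(\delta^j_{n+1}+P^j_{n+1})\quad(1\le j<k).$$
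Only the node $a$ reads the index. We take $P^k$ as the pulse node.

Let $\eta\in(0,1/4]$ and take a bounded solution. Put $d^j_n=\delta^j_n/\eta$ and define $I^j$ as in Lemma 3.2. Then $d^0=1$ and $P^j_n=\eta^2I^j_{n+1}$. Unrolling the equation for $\delta^j$ gives
$$d^j_n=\sum_{m\ge n+2}\eta^{m-n}I^j_m\qquad(1\le j<k).$$
The left side of (4) holds with $\beta_0=\eta$. The right side holds with $\beta=1/2$, because $\eta^i\le2^{-i}2^{-i}$ and $\sum_{i\ge2}2^{-i}\le1$.

If $P^k_n>0$, then $n+1\in E_k$. Lemma 3.2 therefore shows that the network is a $T$-clock whenever $k\ge j_0$ and $\operatorname{tow}(k-j_0)>5T$. Here $j_0=j_0(\theta,1/2)$ does not depend on $\eta$ or $k$.

We may assume $p(N)\ge N$. We use the standard simulation that stores the two halves of a tape as integers [7, 12]. It provides a fixed counter machine that simulates $t\ge N$ steps of a given Turing machine, which we may take to have one tape after enlarging $p$, in $2^{O(t)}$ steps. The input word is supplied as an $O(N)$-bit initial counter value. This counter machine decides $\mathcal L$ within $T$ steps, where $5T<\operatorname{tow}(p(N)+c)$ for a constant $c$. Take $k=p(N)+c+j_0$ and apply Proposition 4.4. The whole construction takes time polynomial in $N$.

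By the time hierarchy theorem [7], some such language $\mathcal L$ is not decidable in elementary time. An elementary algorithm for the first-decision problem would decide it in elementary time, which proves the last claim. □

For computable $\theta$, the instances with a unique optimal action can be solved in finite time. One approximates the two action values by longer and longer truncations until they separate. Theorem 5.1 shows that no method, this one included, has an elementary worst-case bound.

Say that an index has *sparse peaks* if, for some rational $\sigma$, the set $\{n:\xi_n>\sigma\}$ is infinite and the gaps between its consecutive elements tend to infinity.

**Theorem 5.2.** *There is an absolute constant $S_0$ such that, for every index $\xi$ with sparse peaks, no algorithm solves the first-decision problem for $\xi$ on all instances with $S_0$ states.*

*Proof.* Write $\sigma=\sigma_1/\sigma_2$ with integers $\sigma_1$ and $\sigma_2>0$. The one-node network
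$$P_n=\eta(\sigma_2\xi_n-\sigma_1)^+$$
is a $T$-clock for every $T$.

Fix a counter machine that, started with $e$ in its first counter, simulates the $e$th Turing machine on input $e$ [12]. It goes to yes if that machine outputs 1 and to no if it outputs 2. Otherwise it runs forever. Proposition 4.4 gives instances $\mathcal M_e$, computable from $e$, with a common number $S_0$ of states.

Suppose an algorithm returns an optimal action at $(1,s^*)$ in every $\mathcal M_e$. Composing it with $e\mapsto\mathcal M_e$ gives a Turing machine that always outputs 1 or 2. Let $e^*$ be its number. If it outputs 1 on input $e^*$, the counter machine reaches yes, so 2 is the only optimal action in $\mathcal M_{e^*}$. If it outputs 2, then 1 is the only optimal action. Both cases are contradictions. □

**Corollary 5.3.** *If $\theta/\pi$ is irrational, Theorem 5.2 applies to each of the indices*
$$\xi_n=\cos n\theta+\frac1n\qquad\text{and}\qquad \xi_n=2^{-n}(1-n+n\cos n\theta).$$

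*Proof.* Take $\sigma=1$ and $\sigma=0$, respectively. In both cases the peak set is $\{n:t_n<1/n\}$. By Dirichlet's approximation theorem, infinitely many $n$ have $n\theta$ within $2\pi/n$ of a multiple of $2\pi$. For these $n$ we have $t_n\le2\pi^2/n^2$, which is less than $1/n$ once $n\ge20$. So the peak set is infinite.

If $n<m$ are peaks, (3) gives $t_{m-n}\le4/n$. Since $t_i>0$ for each fixed $i\ge1$, the gaps tend to infinity. □

For $\cos\theta=3/5$, the ratio $\theta/\pi$ is irrational and both indices are computable sequences of rationals. The second is then a linear recurrence sequence, and the MDP converges geometrically to a stationary one. Its use here was suggested by Almagor et al. [1, Section 4], who showed that the sign pattern of a recurrence with repeated characteristic roots need not be almost periodic.

**Corollary 5.4.** *Take either index of Corollary 5.3 with $\cos\theta=3/5$. Run the Ghate–Smith algorithm from the first-action policy, with cost bound 1 and any computable tie-breaking rule. No computable function of the input length bounds $K_1$ on all simple $\xi$-driven MDPs with $S_0$ states.*

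*Proof.* In $\mathcal M_e$, equation (9) shows that action 2 is uniquely optimal at the pulse node in infinitely many periods. Each iterate uses action 2 only finitely often, so no iterate is optimal for $(D)$. Every iteration therefore terminates. It can be performed exactly because the data are computable rationals.

Given a computable bound on $K_1$, we could run that many iterations and read off an optimal action at $(1,s^*)$. The proof of Theorem 5.2 shows that this is impossible. □

## 6 Conclusions and future work

The eventual exactness proved by Ghate and Smith cannot be strengthened to an elementary pivot bound from the first-action policy when costs follow one sinusoid of Diophantine frequency. No choice of monotone pivot rule helps, and no other algorithm finds exact first decisions in elementary time. After adding the trend $1/n$, complete knowledge of the future does not suffice to compute them in general.

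Approximation behaves very differently. For fixed $\alpha$ and bounded costs, backward induction over $O(\log(1/\epsilon))$ periods gives a first action whose value in (1) is within $\epsilon$ of the minimum. Our instances are hard because the difference between the two action values is extremely small or zero.

We have not proved a matching upper bound for a pure sinusoid. In particular, we do not know whether the first-decision problem for $\cos n$ is solvable when ties are allowed. We have also made no attempt to minimize $S_0$. Finally, Theorem 3.1 uses deterministic transitions, whereas Section 5 uses random transitions to subtract values. It would be interesting to know whether the computational lower bounds hold for deterministic MDPs.

## A Proof of Lemma 4.1

Put
$$\Lambda=\max_i\Big(\sum_j|W_{ij}|+|b_i|+M|w_i|\Big)\ge1,\qquad \eta=\frac{\alpha}{4S\Lambda}.$$
Action 1 in every state, and action 2 in state 0, cost $1/2$ and lead to a uniformly random state. Action 2 in a state $i\ge1$ has
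$$c_n(i,2)=\frac12-\eta(b_i+w_i\xi_n),$$
$$p(j|i,2)=\frac1S+\frac\eta\alpha W_{ij}\quad(j\ge1),\qquad p(0|i,2)=\frac1S-\frac\eta\alpha\sum_jW_{ij}.$$
These probabilities sum to one and differ from $1/S$ by at most $1/(4S)$. All costs lie in $[0,1]$, and exactly one entry of $c^1$ is nonzero. The MDP is therefore simple.

For every $i$ we have $Q_n(i,1)=v_n(0)$. For $i\ge1$, substitution in (1) gives
$$Q_n(i,1)-Q_n(i,2)=\eta(b_i+w_i\xi_n)+\eta\sum_{j\ge1}W_{ij}\big(v_{n+1}(0)-v_{n+1}(j)\big),$$
which is (9). Moreover,
$$z_n(i)=Q_n(i,1)-\min\{Q_n(i,1),Q_n(i,2)\}=\big(Q_n(i,1)-Q_n(i,2)\big)^+.$$
This proves (8). The sequence $z$ is bounded because $v$ is bounded. □

## B Proof of Lemma 4.2

Each coordinate of a layer is the positive part of an integer linear form in the preceding layer. In particular, a layer can copy a nonnegative quantity or compute a linear form known to be nonnegative. Since $u\ge0$, the norm $\|u\|_1$ is a linear form. We also use the identity $\min\{a,b\}=a-(a-b)^+$.

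Starting from $(u,\ell,P)$, the layers are as follows.

1. Copy $u$ and $\ell$. Compute $(P-\ell)^+$, $(\ell-P)^+$, $J$, $(\ell-u(\mathrm{yes}))^+$ and $(\ell-u(\mathrm{no}))^+$.
2. Copy $J$. Compute $(u-(P-\ell)^+\mathbf 1)^+$, $\ell'$, and the two minima that appear in $G$.
3. Copy $\ell'$ and the two minima. Compute $u'$ by adding $Ju^0$.
4. Copy $u'$, $\ell'$ and the two minima. For each test label $q$, with counter $i$, compute $(u'(q)-u'(i))^+$.
5. Copy $\ell'$ and the two minima. Compute $\Phi(u')$.

The last step is possible because each $\tau_q=u'(q)-(u'(q)-u'(i))^+$ is a linear form in the fourth layer. The label coordinates of $\Phi(u')$ are then nonnegative linear forms in that layer, and its counter coordinates are positive parts of linear forms.

Every layer has size linear in the number of labels and counters. The initial configuration enters only through the coefficients $u^0$ in the third layer. □
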